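# Simplifying the Analysis of A\*OMP: Exact Recovery from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The A\* orthogonal matching pursuit (A\*OMP) algorithm recovers a $K$-sparse signal by a best-first search on a tree with branching factor $B$. Karahanoglu and Erdogan derived a restricted isometry condition for the success of an iteration, and from it the exact recovery condition $\delta_{K+B}<\sqrt B/(\sqrt K+\sqrt B)$ under optimal pruning. In this work, we give a simpler proof. Its core is one chain of three inequalities, which measures the share of the correlation energy carried by the selected indices. It requires no cross-correlation lemma, no tuned test vectors and no restriction on $B$. At no extra cost, it yields the weaker sufficient condition $\delta_{K+B}<\sqrt{B/(K+B)}$. This constant is sharp, and is known for related algorithms through longer computations.

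**Keywords:** compressed sensing, A\* orthogonal matching pursuit, restricted isometry property, exact recovery

## 1. Introduction

A\* orthogonal matching pursuit (A\*OMP) [1] extends orthogonal matching pursuit (OMP) [2] by keeping several candidate supports in a search tree. Its recovery guarantees are due to Karahanoglu and Erdogan [3]. Their main theorem [3, Theorem 1] gives a condition under which the expansion of a path finds a new correct index. The general recovery conditions [3, Theorems 2 and 4] are built on it.

This paper gives a short, self-contained proof of these three results, with a better constant.

### 1.1. Compressed Sensing

In compressed sensing, a signal $\mathbf x\in\mathbb R^N$ is to be found from $\mathbf y=\mathbf\Phi\mathbf x$, where $\mathbf\Phi\in\mathbb R^{M\times N}$ and typically $M<N$. Throughout, the measurements are noise-free and $\mathbf x$ is $K$-sparse, meaning that at most $K$ of its entries are nonzero.

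### 1.2. A\* Orthogonal Matching Pursuit

#### 1.2.1. Notation

We keep the notation of [3]. The support of $\mathbf x$ is $\mathcal T$. A subscript $\mathcal J$ restricts a vector to the entries, or a matrix to the columns, indexed by $\mathcal J$. The transpose of $\mathbf\Phi$ is $\mathbf\Phi^*$, and the identity matrix is $\mathrm{Id}$.

A path $b$ carries an index set $\mathcal T^b$, a least-squares estimate $\hat{\mathbf x}^b$ supported on $\mathcal T^b$, and a residue $\mathbf r^b$. Thus
$$
\mathbf r^b=\mathbf\Phi(\mathbf x-\hat{\mathbf x}^b),\qquad \mathbf\Phi_{\mathcal T^b}^*\mathbf r^b=\mathbf 0. \tag{1}
$$
The numbers of correct and false indices on the path are $n_c=|\mathcal T^b\cap\mathcal T|$ and $n_f=|\mathcal T^b-\mathcal T|$. The path is *complete* when $|\mathcal T^b|$ reaches a preset limit $K_{\max}$.

#### 1.2.2. Brief Overview of A\*OMP

The search starts with $I$ one-element paths, given by the $I$ entries of $\mathbf\Phi^*\mathbf y$ of largest magnitude. An iteration has three steps:

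1. An incomplete path $b$ is chosen by a cost model.
2. The set $\Delta\mathcal T$ indexing the $B$ entries of $\mathbf\Phi^*\mathbf r^b$ of largest magnitude is formed, and $b$ is replaced by its children $\mathcal T^b\cup\{j\}$, $j\in\Delta\mathcal T-\mathcal T^b$.
3. Some paths are discarded by pruning.

Our results hold for every cost model and every way of breaking ties.

#### 1.2.3. Termination Criteria

As in the theorems of [3], the residue tolerance is $\varepsilon=0$. The search returns the first path whose residue vanishes, and otherwise stops when no incomplete path is left. It is finite, since each node of a tree of depth at most $K_{\max}$ is expanded at most once. The variant with $K_{\max}=K$ is called A\*OMP$_K$, and the one with $K_{\max}>K$ is called A\*OMP$_e$.

#### 1.2.4. Relations to Earlier Analyses

Two methods underlie the closest results. The first bounds the correct correlations from below and the false ones from above, each in terms of a coefficient vector, and then compares the bounds. It gives $\delta_{K+1}<1/(\sqrt K+1)$ for OMP [4], a condition also found in [5]. It has been applied to generalized OMP [6, 7] and to multipath matching pursuit (MMP) [8]. The proof in [3] is of this type. It combines three lemmas on restricted isometries, and its constant takes different forms for $B\le K-n_c$ and $B>K-n_c$.

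The second method is due to Mo [9], who obtained the sharp OMP condition $\delta_{K+1}<1/\sqrt{K+1}$. It expands a difference of squared norms of two test vectors, built with the parameter $\pm(\sqrt{K+1}-1)/\sqrt K$. Wen, Zhou, Li and Tang [10] and Chen and Ge [11] extended it to several indices per iteration by adding a vector of signs and retuning the parameter. In particular, the constant of our Theorem 1 appears in [10, Lemma 4]. For MMP, improved conditions were given in [12], and Li, Wang and Yuan [13] established the sharp constant $\sqrt{B/(K+B)}$. Our contribution is therefore the proof, and not the constant.

Our one tool, Lemma 1, is a norm form of the classical Kantorovich–Wielandt bound on the angle through which a positive definite matrix can turn a vector; see Gustafson [14]. Chang and Wu [15] used a related bound, on the angle between two measured vectors, within the first method. We instead compare the selected correlations with the correlation vector itself. The norm of the coefficient vector then never enters, and one estimate replaces two.

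### 1.3. Outline and Contributions

Sections 2.1–2.3 contain the entire proof of the main theorem. Sections 2.4 and 2.5 deduce exact recovery for A\*OMP$_K$ and A\*OMP$_e$. For A\*OMP$_K$, we also show that the rank assumptions of [3] can be dropped. Sections 2.6 and 2.7 comment on the hypotheses and are not needed for the proofs.

## 2. Theoretical Analysis of A\*OMP

### 2.1. Restricted Isometry Property

The restricted isometry constant $\delta_L$ [16] is the least $\delta\ge0$ such that
$$
(1-\delta)\|\mathbf v\|_2^2\le\|\mathbf\Phi\mathbf v\|_2^2\le(1+\delta)\|\mathbf v\|_2^2
$$
for all $L$-sparse $\mathbf v$. Hence, for $|\mathcal U|\le L$, the eigenvalues of $\mathbf\Phi_{\mathcal U}^*\mathbf\Phi_{\mathcal U}$ lie in $[1-\delta_L,1+\delta_L]$. In particular, this matrix is invertible when $\delta_L<1$.

### 2.2. Preliminaries

**Lemma 1.** *Let $|\mathcal U|\le L$, $\delta=\delta_L<1$ and $\mathbf h=\mathbf\Phi_{\mathcal U}^*\mathbf\Phi_{\mathcal U}\mathbf z$. Then*
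$$
\|\mathbf h-(1-\delta^2)\mathbf z\|_2\le\delta\|\mathbf h\|_2 .
$$

*Proof.* The map $\lambda\mapsto(1-\delta)(1+\delta)/\lambda$ sends $[1-\delta,1+\delta]$ onto itself. So the symmetric matrix $\mathrm{Id}-(1-\delta^2)(\mathbf\Phi_{\mathcal U}^*\mathbf\Phi_{\mathcal U})^{-1}$ has its eigenvalues in $[-\delta,\delta]$. Apply it to $\mathbf h$. ∎

### 2.3. Success Condition of an A\*OMP Iteration

An iteration succeeds if $\Delta\mathcal T$ meets $\mathcal T-\mathcal T^b$. This presupposes that $\mathcal T-\mathcal T^b$ is nonempty. If it is empty, the residue is zero and the search has already stopped.

**Theorem 1.** *Let $\mathcal T\not\subseteq\mathcal T^b$. Then $\Delta\mathcal T\cap(\mathcal T-\mathcal T^b)\ne\emptyset$ whenever*
$$
\delta_{K+n_f+B}<\sqrt{\frac{B}{K-n_c+B}} . \tag{2}
$$

*Proof.* Let $\delta=\delta_{K+n_f+B}$ and $\mathcal U=\mathcal T\cup\mathcal T^b\cup\Delta\mathcal T$, so that $|\mathcal U|\le K+n_f+B$. Put
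$$
\mathbf z=(\mathbf x-\hat{\mathbf x}^b)_{\mathcal U},\qquad \mathbf h=\mathbf\Phi_{\mathcal U}^*\mathbf r^b=\mathbf\Phi_{\mathcal U}^*\mathbf\Phi_{\mathcal U}\mathbf z .
$$
Both vectors are nonzero, since $\mathcal T\not\subseteq\mathcal T^b$ and $\delta<1$. By (1), $\mathbf h$ vanishes on $\mathcal T^b$. It thus has at most $K-n_c+B$ nonzero entries, and $\Delta\mathcal T$ indexes its $B$ largest magnitudes. This gives the first inequality below.

Suppose the iteration fails. Then each $j\in\Delta\mathcal T$ has $h_j=0$ (if $j\in\mathcal T^b$) or $z_j=0$ (if not). This gives the second inequality, and Lemma 1 gives the third:
$$
\sqrt{\frac{B}{K-n_c+B}}\;\|\mathbf h\|_2\;\le\;\|\mathbf h_{\Delta\mathcal T}\|_2\;\le\;\|\mathbf h-(1-\delta^2)\mathbf z\|_2\;\le\;\delta\|\mathbf h\|_2 .
$$
This contradicts (2). ∎

Theorem 1 contains [3, Theorem 1], because the bound required there is smaller:
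$$
\min\left(\frac{\sqrt B}{\sqrt{K-n_c}+\sqrt B},\ \frac12\right)<\sqrt{\frac{B}{K-n_c+B}} .
$$

### 2.4. Exact Recovery Conditions for A\*OMP$_K$

Following [3], a path $b$ is *optimal* if $\mathcal T^b\subseteq\mathcal T$. Pruning is *optimal* if it never discards the last optimal path.

**Theorem 2.** *Let $\varepsilon=0$, $K_{\max}=K$ and $I\ge B$, and let pruning be optimal. Then A\*OMP$_K$ recovers every $K$-sparse signal exactly if*
$$
\delta_{K+B}<\sqrt{\frac{B}{K+B}} . \tag{3}
$$

*Proof.* The case $\mathbf x=\mathbf 0$ is trivial. Otherwise, (3) implies (2) for every proper subset $\mathcal T^b$ of $\mathcal T$. Theorem 1 for the empty set, together with $I\ge B$, shows that some initial path is optimal.

Until a residue vanishes, every optimal path is a proper subset of $\mathcal T$. It is therefore incomplete, and by Theorem 1 its expansion produces an optimal child. Since pruning keeps an optimal path, the search cannot run out of incomplete paths. Being finite, it ends with an estimate $\hat{\mathbf x}$ such that
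$$
\mathbf\Phi(\mathbf x-\hat{\mathbf x})=\mathbf 0. \tag{4}
$$
The vector $\mathbf x-\hat{\mathbf x}$ is $2K$-sparse, so it is zero by Lemma 2 below. ∎

In [3, Theorem 2], the last step holds by assumption. There, $2K\le M$ and $\mathbf\Phi$ is "full rank", which the accompanying proof uses in the sense that any $M$ columns are independent. The following lemma serves only to remove these assumptions. It also follows from the sharp conditions for $\ell_1$ recovery [17, 18], but the argument of Theorem 1 proves it directly.

**Lemma 2.** *Under (3), the kernel of $\mathbf\Phi$ contains no nonzero $2K$-sparse vector.*

*Proof.* Suppose $\mathbf w$ is such a vector. Its support has more than $K+B$ elements, because $\delta=\delta_{K+B}<1$. Split the support into sets $\mathcal J_1,\mathcal J_2$ of size at most $K$. Each then has more than $B$ elements. Put
$$
\mathbf g=\mathbf\Phi^*\mathbf\Phi_{\mathcal J_1}\mathbf w_{\mathcal J_1}=-\mathbf\Phi^*\mathbf\Phi_{\mathcal J_2}\mathbf w_{\mathcal J_2},
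$$
and assume by symmetry that $\|\mathbf g_{\mathcal J_1}\|_2\le\|\mathbf g_{\mathcal J_2}\|_2$. If $\mathcal D\subset\mathcal J_2$ indexes the $B$ largest magnitudes of $\mathbf g_{\mathcal J_2}$, then $\|\mathbf g_{\mathcal J_1}\|_2^2\le (K/B)\|\mathbf g_{\mathcal D}\|_2^2$.

Let $\mathcal U=\mathcal J_1\cup\mathcal D$, and let $\mathbf z$ equal $\mathbf w$ on $\mathcal J_1$ and zero on $\mathcal D$. Then $\mathbf g_{\mathcal U}=\mathbf\Phi_{\mathcal U}^*\mathbf\Phi_{\mathcal U}\mathbf z\neq\mathbf 0$, and Lemma 1 gives
$$
\sqrt{\frac{B}{K+B}}\;\|\mathbf g_{\mathcal U}\|_2\le\|\mathbf g_{\mathcal D}\|_2\le\|\mathbf g_{\mathcal U}-(1-\delta^2)\mathbf z\|_2\le\delta\|\mathbf g_{\mathcal U}\|_2 ,
$$
contradicting (3). ∎

The condition $I\ge B$ is explicit in [3, Theorem 4] and is used tacitly at the start of the proof of [3, Theorem 2]. Section 2.7 shows that it cannot be omitted.

### 2.5. Exact Recovery with A\*OMP$_e$

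**Theorem 3.** *Let $\varepsilon=0$, $K<K_{\max}\le M-K$ and $I\ge B$. Let any $M$ columns of $\mathbf\Phi$ be linearly independent, and let pruning be optimal. Then A\*OMP$_e$ recovers every $K$-sparse signal exactly if (3) holds.*

*Proof.* The derivation of (4) is valid for any $K_{\max}\ge K$. Now $\mathbf x-\hat{\mathbf x}$ has at most $K+K_{\max}\le M$ nonzero entries, so it is zero. ∎

Since $\sqrt B/(\sqrt K+\sqrt B)<\sqrt{B/(K+B)}$, Theorems 2 and 3 contain [3, Theorems 2 and 4], respectively.

### 2.6. A Note on Pruning

The induction may also start in the middle of the search. Call a path *safe* if it satisfies (2) and $K+n_f\le K_{\max}$. A safe path with nonzero residue has $n_c<K$, so it is incomplete. By Theorem 1, its expansion produces a child with one more correct index and the same $n_f$, and this child is again safe. Hence, under the rank and length assumptions of Theorem 3, $\mathbf x$ is recovered if a safe path ever appears and pruning never discards the last safe path.

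This is the counterpart of the online guarantee [3, Theorem 3]. That statement only asks pruning to keep some path with $K+n_f\le K_{\max}$. Such a path need not satisfy (2), and we make no claim under that weaker pruning assumption.

### 2.7. On the Sharpness of the Conditions

The constant in (3) cannot be increased. Examples of this kind are known [9, 11, 13], and the equality case of Lemma 1 gives a brief one.

Let $M=N=K+B$, and let $\mathbf x$ be the indicator vector of $\mathcal T=\{1,\dots,K\}$. Let $\mathbf u$ equal $1$ on $\mathcal T$ and $t>1$ elsewhere, and put
$$
\delta=\frac{\|\mathbf u-\mathbf x\|_2}{\|\mathbf u\|_2}=\sqrt{\frac{t^2B}{K+t^2B}} .
$$
Choose a reflection $\mathbf R$ with $\delta\mathbf R\mathbf u=\mathbf u-\mathbf x$, and set $\mathbf\Phi=(\mathrm{Id}+\delta\mathbf R)^{1/2}$. Then $\delta_{K+B}=\delta$ and
$$
\mathbf\Phi^*\mathbf y=(\mathrm{Id}+\delta\mathbf R)(\mathrm{Id}-\delta\mathbf R)\mathbf u=(1-\delta^2)\mathbf u .
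$$
With $I=B$, all initial indices are false, so A\*OMP$_K$ fails even without pruning. As $t\downarrow1$, $\delta$ tends to the bound in (3).

The same example shows the need for a condition on $I$. Build it with $K=8$, one false index and $t$ near $1$, so that $\delta$ is near $1/3$. Enlarge $\mathbf\Phi$ to size $M\times M$ by an identity block, and append the sum of all columns divided by $\sqrt M$. Any $M$ columns are then independent. As $M\to\infty$, the norm of the new column tends to $1$, and its inner products with the other columns tend uniformly to $0$. For large $M$ we therefore have $\delta_{12}<\sqrt2-1$, which is the bound of [3] for $K=8$ and $B=4$. Yet with $I=1$ the only initial index is false, and A\*OMP$_K$ fails.

## 3. Summary

We have reduced the success of an A\*OMP iteration to one comparison. Among the true, current and newly selected indices, the $B$ selected ones carry at least the fraction $B/(K-n_c+B)$ of the correlation energy. If none of them is a new correct index, they carry at most the fraction $\delta_{K+n_f+B}^2$. This proves the main theorem of [3] and its general recovery guarantees for both termination criteria, with the constant $\sqrt{B/(K+B)}$, which is sharp for A\*OMP$_K$.
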